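\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\nn}{\overline{n}}

\begin{document}
\title{A note on the number of minimal winning vectors of simple games with $t$ equivalence classes of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game whose $n$ players fall into exactly $t$ equivalence classes is described by the class sizes and a list of minimal winning vectors. Kurz and Samaniego left open how long this list can be for $t>2$. We determine the maximum length exactly for all $n$ and $t\ge 3$ and, for $n\ge 8$, all lengths that occur. For complete simple games the maximum is smaller by $(1/8+o(1))t^2$ as $t\to\infty$, uniformly in $n$. For fixed $t$ we also determine the number of games with $r$ minimal winning vectors up to a factor exponential in $r$.

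\medskip\noindent
\textbf{Keywords:} simple games, complete simple games, Sperner theory, enumeration.
\end{abstract}

\section{Introduction}

In a yes-no voting system many voters usually play the same role, like the members of one chamber. If the $n$ players of a simple game form $t$ such equivalence classes, then the game is determined by the class sizes and its $r$ minimal winning vectors. Kurz and Samaniego \cite{KS1} turned this into a parameterization and, continuing \cite{FS}, enumerated the games with $t=2$. They closed with two open problems: the largest possible $r$ for $t>2$, and the order of magnitude of the number of games with given $n$, $t$, and $r$. Later they enumerated the games with $r=1$, which exist exactly for $t\le n/2+1$, see \cite{KS2}.

The minimal winning vectors form an antichain in a product of chains, where a middle level is a largest antichain \cite{BTK}. Its size is at most $W(n,t)$, the value for nearly equal class sizes. However, a full level describes a game with only one class. Griggs \cite{G} determined when there are no other largest antichains, and for the Boolean lattice all sizes of maximal antichains are known \cite{GKLRS}. Our question is how many vectors must be given up to make $t$ classes distinguishable. For $3\le t\le n$ and $n\ge4$ the answer is
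$$
  \lambda(n,t):=\left\lceil\log_2\max\{2,\,2t-n\}\right\rceil,
$$
with the two exceptions $(n,t)=(4,4)$ and $(6,5)$. For $n\ge 8$ the possible values of $r$ are exactly the integers from $\lambda(n,t)$ to $W(n,t)-\lambda(n,t)$, see Section~\ref{sec_max}. For complete simple games, and for weighted games with even $t$, the loss is $(1/8+o(1))t^2$ as $t\to\infty$, see Section~\ref{sec_complete}. Both upper bounds rest on stability estimates for products of chains, which we derive from the Clements--Lindstr\"om theorem in Section~\ref{sec_shadows}. The second problem is treated, for fixed $t$ and up to a factor exponential in $r$, in Section~\ref{sec_enum}. Section~\ref{sec_prelim} collects the notation and the two classical results that we use.

\section{Preliminaries}\label{sec_prelim}

\begin{definition}
A \emph{simple game} on $N=\{1,\dots,n\}$ is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. Two players are \emph{equivalent} if interchanging them does not change $v$.
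\end{definition}

Let $N_1,\dots,N_t$ be the equivalence classes and $\nn=(n_1,\dots,n_t)$ the \emph{counting vector} of their sizes. The value $v(S)$ depends only on $(|S\cap N_1|,\dots,|S\cap N_t|)$, which is an element of
$$
  P=P(\nn):=\{0,\dots,n_1\}\times\dots\times\{0,\dots,n_t\}.
$$
We order $P$ componentwise by $\preceq$ and speak of winning, losing, and minimal winning vectors. The unit vectors are $e_1,\dots,e_t$. An entry $x_i$ is \emph{full} if $x_i=n_i$, and a class with $n_i=1$ is a \emph{singleton}.

Conversely, split $N$ into blocks of sizes $n_1,\dots,n_t$. Every antichain $A\subseteq P$ other than $\emptyset$ and $\{\mathbf 0\}$ defines a game in which $x$ wins iff $x\succeq a$ for some $a\in A$. The blocks are its equivalence classes iff for all $i\ne j$ some winning vector and some losing vector differ by $\pm(e_i-e_j)$, cf.~\cite[Lemma 1]{KS1}.

\begin{definition}
The \emph{level} $L_k$ consists of the $x\in P$ with $\sum_i x_i=k$, and $\ell_k:=|L_k|$. The \emph{middle levels} are those with $|2k-n|\le 1$, and $W(\nn)$ is their size. We call $\nn$ \emph{balanced} if its entries differ by at most one, and then write $W(n,t):=W(\nn)$. For $Y\subseteq L_{k+1}$ we set
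$$
  \partial Y:=\{x\in L_k \mid x\preceq y\text{ for some }y\in Y\}\quad\text{and}\quad\sigma(Y):=|\partial Y|-|Y|.
$$
\end{definition}

With $[a]:=1+q+\dots+q^a$, the number $W(\nn)$ is the coefficient of $q^{\lfloor n/2\rfloor}$ in $[n_1]\cdots[n_t]$.

By de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk \cite{BTK}, $P$ can be partitioned into chains, each of which meets exactly the levels $L_j,L_{j+1},\dots,L_{n-j}$ for some $j$. Hence $(\ell_k)$ is symmetric and unimodal, no antichain has more than $W(\nn)$ elements, and
\begin{equation}\label{eq_scd}
  \sigma(Y)\ge\min\{0,\ell_k-\ell_{k+1}\}\quad\text{for all }Y\subseteq L_{k+1}.
\end{equation}
The theorem of Clements and Lindstr\"om \cite{CL} states the following. If $n_1\le\dots\le n_t$, then $|\partial Y|$ does not increase when $Y\subseteq L_{k+1}$ is replaced by the $|Y|$ lexicographically smallest vectors of $L_{k+1}$. We call such a set an \emph{initial segment}.

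\section{Large antichains in a product of chains}\label{sec_shadows}

We first show that unbalanced counting vectors lose a lot.

\begin{lemma}\label{lem_balance}
If $t\ge 3$ and $\nn$ is not balanced, then $W(\nn)\le W(n,t)-\binom{t-2}{\lfloor (t-2)/2\rfloor}$.
\end{lemma}
\begin{proof}
For $a\ge b+2$ we have $[a-1][b+1]-[a][b]=q^{b+1}[a-b-2]$. So replacing two entries $a,b$ of $\nn$ by $a-1,b+1$ increases $W$ by the middle coefficient of the product of $[a-b-2]$ and the other $t-2$ factors. This is the size of a largest antichain in a product of chains that contains $\{0,1\}^{t-2}$. Finitely many such steps lead to a balanced vector.
\end{proof}

\begin{definition}
A non-empty set $Y\subseteq L_{k+1}$ is \emph{high} if $2k\ge n$, or if $2k+1=n$ and $|Y|+|\partial Y|\le\ell_k$.
\end{definition}

\begin{lemma}\label{lem_shadow}
Let $Y\subseteq L_{k+1}$ be high, and suppose that every vector in $L_{k+1}$ has at least $\delta\ge1$ non-zero entries. Then
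\begin{enumerate}
  \item[(a)] $\sigma(Y)\ge\delta-1$; and
  \item[(b)] $\sigma(Y)\ge\frac{\delta}{6}\min\left\{|Y|,\binom{\delta}{2}\right\}$ if $\delta\ge 10$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=1$ being trivial. We may assume that $n_1\le\dots\le n_t$ and that $Y$ is an initial segment, since this replacement keeps $Y$ high. Primes refer to $P'=P(n_2,\dots,n_t)$. As $n'=n-n_1\le 2k$, the induction hypothesis applies to every non-empty subset of $L'_{k+1}$.

Let $Y_c:=\{y\mid (c,y)\in Y\}\subseteq L'_{k+1-c}$ and let $b$ be maximal with $Y_b\ne\emptyset$. If $b=0$, we are done by induction. So let $b\ge1$. For $c<b$ we have $Y_c=L'_{k+1-c}$. The vectors of $\partial Y$ with first entry $c$ correspond to $\partial Y_c\cup Y_{c+1}$, and for $c<b$ this is all of $L'_{k-c}$. (If $Y_c$ is empty, then $L'_{k-c}$ has at most one element and equals $Y_{c+1}$.) Summing over $c$ and using (\ref{eq_scd}) gives
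\begin{equation}\label{eq_slices}
  \sigma(Y)=\ell'_{k+1-b}-\ell'_{k+1}+\sigma(Y_b)\ \ge\ \min\{\ell'_{k+1-b},\ell'_{k-b}\}-\ell'_{k+1}.
\end{equation}
If $2k+1=n$, then $b<n_1$, since otherwise
$$
  \ell_k-|\partial Y|\le\ell'_{k-n_1}=\ell'_{k+1}=|Y_0|<|Y|.
$$
So in any case $k-b\ge n'-k$, and symmetry and unimodality yield
\begin{equation}\label{eq_full}
  \sigma(Y)\ge\ell'_k-\ell'_{k+1}=\sigma(L'_{k+1})\quad\text{if }L'_{k+1}\ne\emptyset.
\end{equation}

(a) If $L'_{k+1}\neq\emptyset$, use (\ref{eq_full}) and induction. Otherwise the equality in (\ref{eq_slices}) gives $\sigma(Y)\ge|\partial Y_b|\ge\delta-1$.

(b) Let $j:=n'-k-1$. If $j\ge2$, then $t-1\ge\delta$ and $\ell'_{k+1}\ge\ell'_2\ge\binom{\delta}{2}$, so (\ref{eq_full}) and induction apply again. If $j\le 1$ and $j+b\ge3$, then $\ell'_{k+1}\le t-1$, $k+1-b\le n'-3$, and $k-b\ge\delta-2\ge3$. As $t\ge\delta$, (\ref{eq_slices}) gives
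$$
  \sigma(Y)\ge\binom{t-1}{3}-(t-1)\ge\frac{\delta(\delta-1)(\delta-5)}{6}\ge\frac{\delta}{6}\binom{\delta}{2}.
$$
If $j+b\le2$, then each vector of $\partial Y_c$ has at most three non-full entries, so it lies below at most three vectors of $Y_c$. Each vector of $Y_c$ has at least $\delta-1$ non-zero entries. Hence $|\partial Y|\ge(\delta-1)|Y|/3$ and $\sigma(Y)\ge\delta|Y|/6$.
\end{proof}

For an exact result we need to improve (a) by one in the following situation.

\begin{lemma}\label{lem_equality}
Let $\nn$ consist of $s\ge3$ ones followed by $p\ge 0$ twos, and let $h:=\lfloor s/2\rfloor+1$. Every high set $Y$ satisfies $\sigma(Y)\ge h-1$. In the case of equality, $Y\subseteq L_{p+h}$ and $Y$ is invariant under interchanging some two of the first $s$ coordinates.
\end{lemma}
\begin{proof}
We have $p+h=\lfloor n/2\rfloor+1$, and a vector in $L_{p+j}$ has at least $j$ non-zero entries. So Lemma~\ref{lem_shadow}(a) gives the inequality. It also shows that equality forces $Y\subseteq L_{p+h}$ and that some vector of this level has only $h$ non-zero entries, whence $p\le h$. If $|Y|=1$, then two of the first $s$ entries of its vector agree. So assume $\sigma(Y)=h-1$ and $|Y|\ge2$.

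For $n\ge6$ we derive a contradiction, and for this we may assume that $Y$ is an initial segment. Let $T_j:=\{0,1\}^j\times\{0,1,2\}^p$. The first vector of $Y$ is the top element of $T_{h-p}$, preceded by zeroes. For $h-p\le j<s$ let
$$
  B_j:=\{y\in T_j\mid (0,\dots,0,1,y)\in Y\}.
$$
Repeated use of the equality in (\ref{eq_slices}) gives $\sigma(Y)=h-1+\sum_j\sigma(B_j)$. For odd $s$ the inequality $b<n_1$ from the previous proof shows $B_{s-1}=\emptyset$. So, for either parity, only indices $j\le 2h-3$ contribute. For these, $B_j$ lies in level $p+h-1>(j+2p)/2$ of $T_j$, and $\sigma(B_j)\ge0$ by (\ref{eq_scd}). The set $B_{h-p}$ is non-empty. As $p+h\ge4$, it is high in $T_{h-p}$, and Lemma~\ref{lem_shadow}(a) applies with $\delta=2$. Thus $\sigma(Y)\ge h$, a contradiction.

Four counting vectors with $n\le5$ remain. For odd $n$, being high means $2|Y|+h-1\le W(\nn)$, which excludes $\nn=(1,1,1)$.
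\begin{itemize}
  \item For $\nn=(1,1,1,1)$, two of the four vectors $\nn-e_i$ are both inside or both outside of $Y$.
  \item For $\nn=(1,1,1,1,1)$, we may view $Y$ as at most four triangles that cover $|Y|+2$ edges. Two triangles cover at least five edges. Three cover at least six, and exactly six only within a $K_4$. So $Y$ consists of the four triangles of a $K_4$.
  \item For $\nn=(1,1,1,2)$ we have $|Y|\le3$ and $|\partial Y|=|Y|+1$. The claim is clear unless both $1$ and $2$ occur as last entries in $Y$. In that case we may assume $(1,1,0,1)\in Y$. Its three lower neighbours and $(0,0,0,2)$ then make up $\partial Y$. So $Y=\{(1,1,0,1),(1,0,0,2),(0,1,0,2)\}$.
\end{itemize}
In each case $Y$ has the required symmetry.
\end{proof}

Next we split the loss of a game into contributions of the single levels. For $0\le k\le n$ let $U_k$ be the set of winning vectors in $L_k$. Let $V_k$ be the set of vectors in $L_{k+1}$ that lie above no vector of $U_k$. So $V_k$ consists of the losing and the minimal winning vectors of $L_{k+1}$.

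\begin{lemma}\label{lem_levels}
For a simple game with counting vector $\nn$ and $W(\nn)-d$ minimal winning vectors there is a middle level $L_m$ such that each of the sets
$$
  Z_k:=\nn-U_k\quad(0\le k<m),\qquad Z_k:=V_k\quad(m\le k<n)
$$
is empty or high, and $\sum_k\sigma(Z_k)\le d$.
\end{lemma}
\begin{proof}
Let $d_k:=\max\{\ell_k,\ell_{k+1}\}-|U_k|-|V_k|$. The level $L_{k+1}$ contains $|V_k|+|U_{k+1}|-\ell_{k+1}$ minimal winning vectors. Since $|U_0|=0$ and $|U_n|=1$, their total number is
$$
  1+\sum_{k=0}^{n-1}\big(\max\{\ell_k,\ell_{k+1}\}-\ell_{k+1}-d_k\big)=W(\nn)-\sum_{k=0}^{n-1}d_k .
$$
So $\sum_k d_k=d$. By the definition of $V_k$ we have
$$
  |\partial V_k|\le\ell_k-|U_k|\quad\text{and}\quad|\partial(\nn-U_k)|\le\ell_{k+1}-|V_k|,
$$
so that $\sigma(Z_k)\le d_k$. A non-empty $Z_k$ is automatically high unless $n=2k+1$. In that case we choose $m=k$ if $|V_k|\le|U_k|$ and $m=k+1$ otherwise. The same two inequalities then show that $Z_k$ is empty or high.
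\end{proof}

Every minimal winning vector above $L_m$ lies in some $Z_k$, and so does $\nn-x$ for every minimal winning vector $x$ below $L_m$. Let $\delta(\nn)$ be the least number of classes that together contain more than $n/2$ players. Lemma~\ref{lem_shadow} applies to every high set with $\delta=\delta(\nn)$. Hence
\begin{equation}\label{eq_gap}
  d\ge\delta(\nn)-1\quad\text{unless all minimal winning vectors lie in }L_m.
\end{equation}
For the Boolean lattice this bound is known, see \cite{GKLRS}.

\section{The possible numbers of minimal winning vectors}\label{sec_max}

In this section let $3\le t\le n$, $s:=2t-n$, $p:=n-t$, and $\lambda:=\lambda(n,t)$. Every game with $n$ players and $t$ classes has at least $s$ singletons. For $s\ge0$ a balanced counting vector consists of $s$ ones and $p$ twos. The logarithm arises as in R\'enyi's bound for separating systems \cite{R}: a binary matrix with $s$ different columns has at least $\log_2 s$ rows.

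\begin{proposition}\label{prop_bounds}
A simple game with $n$ players, exactly $t\ge3$ equivalence classes, and $r$ minimal winning vectors satisfies $\lambda\le r\le W(n,t)-\lambda$. If $(n,t)\in\{(4,4),(6,5)\}$, then $r\le W(n,t)-3$.
\end{proposition}
\begin{proof}
Let $A$ be the set of minimal winning vectors. No interchange of two singleton coordinates preserves $A$. In particular the singletons have different columns in the matrix with row set $A$, so $r\ge\lambda$.

Let $d:=W(n,t)-r$. If $\nn$ is not balanced, then $n\ge t+2$ and Lemma~\ref{lem_balance} gives $d\ge t-2\ge\lambda$. So let $\nn$ be balanced and take $m$ from Lemma~\ref{lem_levels}.

First assume $A\subseteq L_m$. The set $D:=L_m\setminus A$ has $d$ elements, and $d\ge1$ since $t>1$. The singletons have different columns in $D$ as well, so $d\ge\lambda$. In the two special cases we have $s=4$. If $d=2$, then all four binary columns occur. Up to relabeling, $D$ then consists of $(1,1,0,0)$ and $(1,0,1,0)$, both followed by the entry $1$ if $n=6$. Interchanging coordinates $2$ and $3$ preserves $D$ and hence $A$, which is impossible. So $d\ge3$ in these cases.

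Now assume $A\not\subseteq L_m$. As $\delta(\nn)\ge2$, inequality (\ref{eq_gap}) gives $d\ge1$, which also follows from \cite{G}. This settles $s\le 2$. For $s\ge3$ we show $d\ge h:=\lfloor s/2\rfloor+1$. This suffices, since $h\ge\lambda$, and $h=3$ for $s=4$.

Suppose that $d\le h-1$. By Lemmas~\ref{lem_equality} and~\ref{lem_levels} exactly one $Z_k$ is non-empty, and it lies in $L_{p+h}$. So one of $A$ and $\nn-A$, call it $A'$, is contained in $L_{p+h-1}\cup Z_k$ and meets $Z_k$. The set $Y:=A'\cap Z_k$ is high and
$$
  A'\subseteq Y\cup(L_{p+h-1}\setminus\partial Y).
$$
The right hand side has $W(n,t)-\sigma(Y)\le W(n,t)-h+1\le |A'|$ elements. So it equals $A'$ and $\sigma(Y)=h-1$. By Lemma~\ref{lem_equality} an interchange of two singleton coordinates preserves $Y$, hence $A'$ and $A$, a contradiction.
\end{proof}

For the constructions let $\nn$ be balanced and weakly increasing, and let $L:=L_{\lfloor n/2\rfloor}$.

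\begin{definition}
A set $D\subseteq L$ is \emph{separating} if for all $i\ne j$ some vector of $D$ and some vector of $L\setminus D$ differ by $\pm(e_i-e_j)$.
\end{definition}

If $D$ is separating, then each of $D$ and $L\setminus D$ is the set of minimal winning vectors of a game with exactly $t$ classes.

\begin{lemma}\label{lem_separating}
There is a separating set of size $\lambda$ unless $(n,t)$ is one of $(3,3)$, $(4,4)$, $(5,4)$, and $(6,5)$. For $(4,4)$ and $(6,5)$ there is one of size $3$.
\end{lemma}
\begin{proof}
For $x\in P$, one of the vectors $x\pm(e_i-e_j)$ lies in $P$ unless $x_i$ and $x_j$ are both zero or both full.

For $s\le2$ let $x_i=n_i/2$, where the non-integers are rounded down and up alternately. Then $x\in L$ has at most one zero and at most one full entry, so $\{x\}$ is separating.

For $s\in\{3,4\}$ and $p\ge2$ take, respectively,
\begin{align*}
  &(1,0,0;\,1,1,1,\dots,1)\ \text{ and }\ (0,1,0;\,2,0,1,\dots,1),\\
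  &(1,1,0,0;\,1,1,1,\dots,1)\ \text{ and }\ (1,0,1,0;\,2,0,1,\dots,1).
\end{align*}
The two vectors differ in four positions, the singleton columns are different, and the first vector has no zero or full entry outside the singletons. So they form a separating set.

In the remaining cases it suffices to give a separating set in level $\lfloor s/2\rfloor$ of $\{0,1\}^s$, since it stays separating when we append $p$ ones to each vector. For $s\in\{4,5\}$ take $\{e_1+e_2,\,e_2+e_3,\,e_3+e_4\}$, which is preserved by no transposition.

For $s\ge6$ we have $3\le\lambda\le\lfloor s/2\rfloor$ and $s\le 2^\lambda$. Choose $\lfloor s/2\rfloor$ complementary pairs in $\{0,1\}^\lambda$, including the $\lambda$ pairs that contain a unit vector. If $s$ is odd, avoid the pair containing $\mathbf 0$ and then add $\mathbf 0$ alone. Use these $s$ vectors as the columns of a matrix. Each row has $\lfloor s/2\rfloor$ ones, any two rows differ in at least four positions, and the columns are different. So the $\lambda$ rows form a separating set.
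\end{proof}

\begin{example}\label{ex_five}
For $\nn=(1,1,1,2)$ the vectors $(1,0,1,0)$, $(0,1,1,0)$, $(0,1,0,1)$, and $(0,0,1,1)$ form a separating set. Together with $(1,0,0,2)$ they are the $5=W(5,4)-2$ minimal winning vectors of a game with four classes.
\end{example}

\begin{theorem}\label{thm_main}
Let $3\le t\le n$ and $n\ge4$. The maximum number of minimal winning vectors of a simple game with $n$ players and exactly $t$ equivalence classes is
$$
  R(n,t)=W(n,t)-\left\lceil\log_2\max\{2,\,2t-n\}\right\rceil,
$$
except that $R(4,4)=3$ and $R(6,5)=11$. For $n\ge8$ such a game with exactly $r$ minimal winning vectors exists iff $\lambda(n,t)\le r\le W(n,t)-\lambda(n,t)$.
\end{theorem}
\begin{proof}
Since $W(4,4)=6$ and $W(6,5)=14$, the first statement follows from Proposition~\ref{prop_bounds}, Lemma~\ref{lem_separating}, and Example~\ref{ex_five}.

For $n\ge8$ we have $W(n,t)\ge t(t-1)$. Indeed, $W(n,t)$ is weakly increasing in $n$, the values $W(8,3),\dots,W(8,7)$ are $10,19,26,36,50$, and $W(t,t)\ge\binom t3\ge t(t-1)$ for $t\ge8$. Let $D$ be a separating set of size $\lambda$, and for each pair $\{i,j\}$ fix a vector of $L\setminus D$ as in the definition. Every superset of $D$ in $L$ that avoids these at most $\binom t2\le W(n,t)/2$ vectors is separating. This gives all sizes from $\lambda$ to $W(n,t)/2$, and the complements give the rest.
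\end{proof}

For $n=t=3$ there is no game, by Proposition~\ref{prop_bounds}. For $t=3$, inclusion and exclusion gives $W(n,3)=\binom{k+2}{2}-\sum_i\binom{k+1-n_i}{2}$ with $k=\lfloor n/2\rfloor$. Evaluating this for each residue modulo $6$ yields
$$
  R(n,3)=\left\lfloor \frac{n(n+6)}{12}\right\rfloor\quad\text{for all }n\ge4.
$$
For $t\ge5$ and $n\ge2t-2$ we also obtain all extremal games, because then $\delta(\nn)\ge3$ for balanced $\nn$. By Lemma~\ref{lem_balance} and (\ref{eq_gap}), the counting vector is balanced and the minimal winning vectors form a middle level with one vector removed. The removed vector can be any one with at most one zero and at most one full entry.

\section{Complete and weighted games}\label{sec_complete}

\begin{definition}
A \emph{shift} replaces $x\in P$ by $x-e_i+e_j\in P$, where $i<j$. A simple game is \emph{complete} if its classes can be numbered such that the set of losing vectors is closed under shifts. It is \emph{weighted} if there are non-negative weights $w_i$ and a quota $Q$ such that $x$ wins iff $\sum_i w_ix_i\ge Q$.
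\end{definition}

Weighted games are complete, see \cite{CF} for background. For $G\subseteq L_k$ let $C(G)$ be the set of all $c\in\{1,\dots,t-1\}$ such that $x+e_c-e_{c+1}\in P\setminus G$ for some $x\in G$. We start with a construction.

\begin{lemma}\label{lem_staircase}
Let $7\le t\le n$ and $g:=\lceil t/2\rceil$. There is a complete simple game with $n$ players, exactly $t$ classes, and at least $W(n,t)-\binom{g+1}{2}$ minimal winning vectors. For even $t$ it can be chosen to be weighted.
\end{lemma}
\begin{proof}
Let $\nn$ be balanced. For even $t$, order its entries such that the sums of the two halves differ by at most one, and set $z_g:=0$. For odd $t$, order them such that $\sum_{i<g}n_i=\sum_{i>g}n_i$, and set $z_g:=\lfloor n_g/2\rfloor$. (Take as $n_g$ the size that occurs an odd number of times.) Then $z:=(0,\dots,0,z_g,n_{g+1},\dots,n_t)$ lies in a middle level $L_m$. Let
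$$
  D:=\{z+e_i-e_j\in P\mid 0\le j-i<g\}.
$$
If $i<j$, then $z+e_i-e_j\in P$ implies $i\le g\le j$. So $|D|\le1+\sum_{l=1}^{g-1}(l+1)=\binom{g+1}{2}$. The vector $z$ admits no shift. A shift of $z+e_i-e_j$ has to start at $i$ or end at $j$, and it yields $z+e_{i'}-e_{j'}$ with $i\le i'\le j'\le j$. Thus $D$ is closed under shifts.

Let the losing vectors be those in $D$ and those below level $m$. This game is complete, and all vectors of $L_m\setminus D$ are minimal winning. Every $c<t$ lies in $C(D)$, as is shown by
$$
  z+e_{c+1}-e_{c+g}\ \ (c<g),\qquad z+e_{g-1}-e_{g+2}\ \ (c=g),\qquad z+e_{c+1-g}-e_c\ \ (c>g).
$$
So consecutive blocks are not equivalent. As the blocks are ordered by desirability, which is transitive, there are $t$ classes.

For even $t$ let $u_i:=2t-i$ for $i\le g$ and $u_j:=-j$ for $j>g$. For $x\in L_m$ the difference $x-z$ is a sum of terms $e_i-e_j$ with $i\le g<j$. Each contributes $2t+j-i$ to $u\cdot(x-z)$. So $x\in D$ iff $u\cdot(x-z)<2t+g$. For large $K$, the weights $K+u_i$ and the quota $Km+u\cdot z+2t+g$ represent the game.
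\end{proof}

The next lemma shows that the set $D$ cannot be chosen substantially smaller. All implied constants in this section are absolute.

\begin{lemma}\label{lem_lines}
Let $\nn$ be balanced and let $G\subseteq L_k$ be closed under shifts, with $|G|\le2t^2$. Then $|G|\ge|C(G)|^2/8-O(t^{5/3})$.
\end{lemma}
\begin{proof}
Let $T:=\lceil3t^{2/3}\rceil+5$. Call $i$ a \emph{source} of $x\in G$ if $x_i>0$ and at least $T$ later entries are not full. Call $j$ a \emph{sink} of $x$ if $x_j<n_j$ and at least $T$ earlier entries are non-zero.

Each $x\in G$ has at most two sources and sinks in total, where an index that is both counts twice. Otherwise take three of them and choose for each the other end of a shift, such that these three partners differ from each other and from the given indices. There are at least $(T-5)^3$ choices. Performing the three shifts gives a vector of $G$ that determines the set of partners. So $|G|\ge(T-5)^3/6>2t^2$, a contradiction.

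Choose $g$ with $\sum_{i>g}n_i\le k\le\sum_{i\ge g}n_i$. For $x\in G$ and $i<g-2T$ we have
$$
  \sum_{j>i}(n_j-x_j)\ge\sum_{i<j<g}n_j\ge T\max_j n_j,
$$
so $i$ is a source whenever $x_i>0$. Likewise $j>g+2T$ is a sink whenever $x_j<n_j$. Hence $x$ has at most two non-zero entries before position $g-2T$ and at most two non-full entries after position $g+2T$.

For $c\in C(G)$ fix $x\in G$ with $x+e_c-e_{c+1}\in P\setminus G$. Set $\mu:=x-e_{c+1}$, $\nu:=x+e_c$,
$$
  J_c:=\{j>c\mid\mu_j<n_j\},\quad\text{and}\quad I_c:=\{i\le c\mid\nu_i>0\}.
$$
The previous paragraph gives $|I_c|+|J_c|\ge|c-g|-2T-3$. For $j\in J_c$ we have $\mu+e_j\in G$, and $j$ is a source of this vector unless it is one of the last $T$ elements of $J_c$. For $i\in I_c$ we have $\nu-e_i\in G$, and $i$ is a sink of this vector unless it is one of the first $T$ elements of $I_c$.

None of these sources and sinks is obtained twice. Indeed, a vector together with its source determines $\mu$, and $c+1$ is the least $j$ with $\mu+e_j\in G$. A vector together with its sink determines $\nu$, and $c$ is the largest $i$ with $\nu-e_i\in G$. Therefore
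\[
  2|G|\ge\sum_{c\in C(G)}\big(|c-g|-4T-3\big)\ge\frac{|C(G)|^2}{4}-O(t^{5/3}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_complete}
For $7\le t\le n$, the maximum number of minimal winning vectors of a complete simple game with $n$ players and exactly $t$ equivalence classes is
$$
  W(n,t)-\frac{t^2}{8}+O\!\left(t^{11/6}\right),
$$
uniformly in $n$. For even $t$ the same holds for weighted games.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem_staircase}. For the upper bound we may assume that $t$ is large. Consider a complete simple game with $W(n,t)-d$ minimal winning vectors, where we may assume $d\le t^2$. By Lemma~\ref{lem_balance} its counting vector is balanced, so $\delta:=\delta(\nn)>t/4$. In Lemma~\ref{lem_levels} each $\sigma(Z_k)$ is at most $t^2<\frac\delta6\binom\delta2$. So Lemma~\ref{lem_shadow}(b) gives $\sum_k|Z_k|\le6d/\delta\le24t$.

Let $G_k:=L_k\setminus U_k$ for $k\ge m$ and $G_k:=\nn-U_k$ for $k<m$. These sets are closed under shifts. As classes $c$ and $c+1$ are not equivalent, every $c<t$ lies in some $C(G_k)$. We have $\sum_{k\ne m}|G_k|\le24t$. At most $24t$ minimal winning vectors lie outside $L_m$, so $|G_m|\le d+24t\le 2t^2$.

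If $G_k\ne\emptyset$ for some $k\ge m+3$, then $G_{m+3}$ contains a vector, which has at least $\delta$ non-zero entries. Lowering two of them shows $|G_{m+1}|\ge\binom\delta2>24t$, which is impossible. The same argument excludes $k\le m-3$. For the four remaining indices $k\ne m$, Lemma~\ref{lem_lines} gives $|C(G_k)|=O(t^{5/6})$. Hence $|C(G_m)|\ge t-O(t^{5/6})$, and Lemma~\ref{lem_lines} yields $d+24t\ge t^2/8-O(t^{11/6})$.
\end{proof}

\section{Enumeration results}\label{sec_enum}

Let $SG(n,t,r)$ be the number of isomorphism classes of simple games with $n$ players, exactly $t$ equivalence classes, and $r$ minimal winning vectors. For $t\ge3$ and $n\ge8$, Theorem~\ref{thm_main} tells us when it is positive. A continuous counterpart is the probability that $r$ random points of $[0,1]^t$ form an antichain. It is known to be $r^{-r/(t-1)}e^{O(r)}$, see \cite{B}, and see \cite{EP} for the history and a sharper result. We adapt the subdivision into cells that is customary in that setting.

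\begin{theorem}\label{thm_count}
For each $t\ge2$ there are constants $\alpha_t,\beta_t>0$ such that
$$
  n^{t-1}\left(\frac{\alpha_t\,n}{r^{1/(t-1)}}\right)^{tr}\le SG(n,t,r)\le n^{t-1}\left(\frac{\beta_t\,n}{r^{1/(t-1)}}\right)^{tr}
$$
whenever $SG(n,t,r)>0$. For fixed $t\ge2$ and $r\ge1$ we have $SG(n,t,r)=\Theta\!\left(n^{t(r+1)-1}\right)$.
\end{theorem}
\begin{proof}
Let $q:=\lceil r^{1/(t-1)}\rceil$, so that $r\le q^{t-1}\le2^{t-1}r$.

For the upper bound, there are at most $n^{t-1}$ counting vectors, and the minimal winning vectors form an antichain $A\subseteq\{0,\dots,n-1\}^t$. In particular $q\le n$. Cut each axis into $q$ intervals of at most $2n/q$ points, which gives cells indexed by $\{1,\dots,q\}^t$. Let $X$ be the up-set generated by the indices of the cells that meet $A$. Each of its $q^{t-2}$ two-dimensional slices is described by a lattice path with $2q$ steps, so there are at most $4^{q^{t-1}}$ possibilities for $X$.

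If cell $c$ meets $A$, then $c-(1,\dots,1)\notin X$, because $A$ is an antichain. At most $tq^{t-1}$ elements of $X$ have this property, namely at most one on each diagonal. So
$$
  SG(n,t,r)\le n^{t-1}\,4^{q^{t-1}}\,\frac{\big(tq^{t-1}(2n/q)^t\big)^r}{r!},
$$
and $r!\ge(r/e)^r$ gives the upper bound.

For the lower bound let $b:=\lfloor n/(4t^2q)\rfloor$. If $b=0$, then $n<8t^2r^{1/(t-1)}$, and the claimed bound is at most $1$ for sufficiently small $\alpha_t$. So let $b\ge1$. There are at least $(n/(4t))^{t-1}$ counting vectors with $n/(2t)<n_i\le n/t$ for all $i<t$, and they satisfy $n_t\ge n/t$.

Fix $r$ different non-negative integer vectors $c$ with $c_1,\dots,c_{t-1}<q$ and $\sum_{i=1}^t c_i=(t-1)(q-1)$. For each of them choose one of the $b^t$ vectors $x$ with even entries and $2bc_i<x_i\le2b(c_i+1)$ for all $i$. The chosen vectors form an antichain and satisfy $0<x_i\le2btq<n_i$. For a chosen $x$ and $i\ne j$ the vector $x+e_i-e_j\in P$ is losing, since by parity a chosen vector below it would lie below $x-2e_j$. So the game has exactly $t$ classes. Each isomorphism class arises at most $t!$ times, whence
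$$
  SG(n,t,r)\ge\frac{1}{t!}\left(\frac{n}{4t}\right)^{t-1}b^{tr},\quad\text{where}\quad b\ge\frac{n}{16t^2r^{1/(t-1)}}.
$$
This proves the lower bound. For fixed $t$ and $r$ we have $b\ge1$ for all large $n$, which gives the last statement.
\end{proof}

For $t=2$ this agrees with the main term $\binom{n+3}{2r+1}$ in \cite{KS1}, and for $r=1$ with the formulas in \cite{KS2}. Two questions remain open. First, the bounds of Theorem~\ref{thm_count} differ by a factor $e^{O(r)}$, so they say little when $r$ is close to $R(n,t)$. We do not know whether $SG(n,t,W(n,t)-d)$ has order $n^{(t-1)d}$ for all fixed $t\ge3$ and $d\ge1$. Second, for weighted games with odd $t$ we have proved only the upper bound of Theorem~\ref{thm_complete}, and we do not know whether $1/8$ is the right constant there.

\end{document}
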